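\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1|#2\rangle}

\begin{document}

\title{Optimal sequential composition of quantum algorithms\\ with input-dependent query complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose $k$ bounded-error quantum algorithms are run in sequence, each computing a function of the oracle $x$ from the output of its predecessor, and their expected query counts on $x$ sum to $T(x)$. Kothari asked whether such algorithms can be composed without logarithmic overhead. We show that if the cost is to be preserved on every input, the answer is no. An overhead of $O(\min\{\log k,\log\log T(x)\})$ always suffices, and both terms are optimal, even for classical algorithms that compute total functions.

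For Kothari's oracle identification algorithm we determine the worst possible overhead with its leading constant. The ideal cost of that algorithm is $\sum_i\sqrt{p_i}$, where the $p_i$ are the lengths of its searches on $x$. With $P=\sum_i p_i$, we show that $(1+o(1))\sqrt{P\ln\ln P}+O(\sum_i\sqrt{p_i})$ expected queries suffice for every fixed error probability, and that no constant smaller than $1$ has this property. The proof also shows that searching $n$ items with error $\epsilon$ takes $(1+o(1))\sqrt{n\ln(1/\epsilon)}$ queries when $1\ll\ln(1/\epsilon)\ll n$.
\end{abstract}

\section{Introduction}

Many quantum query algorithms finish early on easy inputs. Search is faster when there are many marked items, and the first marked item is found sooner when it is near the front of the list. When such algorithms are used one after another, we would like their costs to add. In this paper we study the extent to which this is true.

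We consider algorithms with oracle access to a string $x\in D\subseteq\{0,1\}^N$ that may use intermediate measurements to decide when to halt. Let $q_A(x)$ denote the expected number of queries made by $A$ on $x$. A \emph{chain} of length $k\ge2$ consists of functions $f_0,f_1,\ldots,f_k$ on $D$, with $f_0$ constant, and algorithms $A_1,\ldots,A_k$. Given the value $f_{i-1}(x)$ and the oracle for $x$, algorithm $A_i$ outputs $f_i(x)$ with probability at least $2/3$, using $q_i(x)$ queries in expectation. Nothing is assumed about $A_i$ when it is given a wrong value. As each algorithm can pass its input along, we assume that $f_i(x)$ determines $f_{i-1}(x)$. The \emph{ideal cost} of the chain is
\[
T(x)=4+\sum_{i=1}^k q_i(x),
\]
where the $4$ merely ensures that $\log\log T(x)\ge1$. If the algorithms never erred, we could compute $f_k(x)$ at this cost.

The motivating example is the oracle identification problem, in which we must determine a string $x$ from a known set $\C$. Kothari's algorithm \cite{Kot14} can be described by a decision tree. While the set $S\subseteq\C$ of consistent strings has more than one element, the tree queries a position that splits $S$ most evenly, and guesses that the answer is the majority value in $S$. Cut the path of $x$ after every wrong guess, and let $p_1,\ldots,p_r$ be the lengths of the pieces. The quantum algorithm crosses each piece with one search for the first wrong guess. (We end the last search when only one string remains.) It is therefore a chain of ideal cost $O(c(x))$ that scans $P(x)$ positions, where
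\[
c(x)=\sum_{i=1}^r\sqrt{p_i}\qquad\text{and}\qquad P(x)=\sum_{i=1}^r p_i .
\]

To avoid paying for error reduction, Kothari proved a composition theorem for solutions of the filtered $\gamma_2$-norm semidefinite program (SDP) of Lee et al.\ \cite{LMR11}. This gives an algorithm with $O(\max_x c(x))$ queries. He asked whether bounded-error algorithms with input-dependent complexities can themselves be composed without log factors \cite[Section 5]{Kot14}.

The question has a weak and a strong form. The weak form asks for $O(\max_xT(x))$ queries, or equivalently for $O(B)$ queries under the promise $T(x)\le B$. This is achievable, and is essentially known from the work of Belovs and Yolcu \cite{BY23} and of Belovs, Jeffery and Yolcu \cite{BJY24}; see also \cite{Jef22}. The input-dependent measure in those papers counts the squared amplitude sent to the oracle. It adds up exactly, but it does not tell the algorithm when it may stop.

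The strong form asks for the guarantee that the pieces had, namely $O(T(x))$ expected queries on every $x$. The closest earlier result is due to Anderson et al.\ \cite{ACK23}, who make span program and state conversion algorithms halt early on easy inputs, at the price of logarithmic factors. We are not aware of an earlier lower bound showing that the strong form needs any overhead. Our main result settles it.

\begin{theorem}\label{thm:main}
\emph{(a)} For every chain there is a bounded-error quantum algorithm $A$ for $f_k$ such that, for all $x\in D$,
\[
q_A(x)=O\bigl(T(x)\min\{\log k,\ \log\log T(x)\}\bigr).
\]
\emph{(b)} For every sufficiently large $k$ there is a chain of $k$ classical randomized algorithms, computing total functions, with $\max_xT(x)=2^{O(k)}$, such that every bounded-error quantum algorithm $A$ for $f_k$ has an input $x$ with $q_A(x)=\Omega(T(x)\log k)$. In particular, $q_A(x)=\Omega(T(x)\log\log T(x))$.
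\end{theorem}

As a function of $k$, then, the $\log k$ overhead of ordinary majority voting cannot be improved. One might still hope that the chains arising in oracle identification, which contain only searches, avoid the loss. They do not, and for them we can find the leading constant.

\begin{theorem}\label{thm:oip}
\emph{(a)} Fix $\delta\in(0,1/3]$. For every set $\C$ there is a quantum algorithm $A$ that identifies each $x\in\C$ with error at most $\delta$ and satisfies
\[
q_A(x)\le(1+o(1))\sqrt{P(x)\ln\ln P(x)}+O(c(x)).
\]
The $o(1)$ term tends to $0$ as $P(x)\to\infty$. Neither it nor the implied constant depends on $\C$.

\noindent\emph{(b)} For every $\eta\in(0,1)$ there is a set $\C$ with the following property. For every quantum algorithm there is an $x\in\C$, with $P(x)\ge1/\eta$ and $c(x)\le(1+\eta)\sqrt{P(x)}$, such that the probability of identifying $x$ within $(1-\eta)\sqrt{P(x)\ln\ln P(x)}$ queries is at most $\eta$.
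\end{theorem}

On the input in part (b), an algorithm with error $\delta$ makes at least $(1-\delta-\eta)(1-\eta)\sqrt{P\ln\ln P}$ queries in expectation. Thus $O(c(x))$ expected queries are not achievable in general, and no leading constant below $1$ makes part (a) true for all $\delta$. The worst-case bounds of \cite{Kot14} are unaffected.

The constant comes from small-error search. Buhrman et al.\ \cite{BCWZ99} showed that the worst-case query complexity of the $n$-bit \textsc{or} function with error $\epsilon\ge2^{-n}$ is $\Theta(\sqrt{n\log(1/\epsilon)})$. We need the following sharper form.

\begin{theorem}\label{thm:or}
If $\epsilon\to0$ and $\ln(1/\epsilon)=o(n)$, then the worst-case quantum query complexity of the $n$-bit \textsc{or} function with error $\epsilon$ is $(1+o(1))\sqrt{n\ln(1/\epsilon)}$.
\end{theorem}

We now outline the proofs. In both lower bounds, the chain examines $k$ blocks of geometrically increasing difficulty and stops at the first one that passes a test. On inputs where no block passes, there is a block $j$ that the algorithm names with probability at most $1/k$. When block $j$ does pass, this probability must rise to a constant. The algorithm therefore performs the $j$th test with a false positive rate of $1/k$, and that test dominates the cost. Arguments of this kind explain the iterated logarithm in classical sequential testing \cite{Far64,JMNB14}. We give the basic version in Section~\ref{sec:lb}.

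Both upper bounds double a budget until a candidate output is confirmed. The difficulty is that a wrong candidate must be rejected within the budget, even when the true cost is far larger. In Section~\ref{sec:ub} we build such a test from an asymmetric SDP solution. In Section~\ref{sec:oip} we prove Theorems~\ref{thm:oip} and~\ref{thm:or}. Section~\ref{sec:other} gives two settings with no overhead: algorithms that do not use each other's outputs, and Boolean matrix multiplication. We close with open questions in Section~\ref{sec:open}.

\section{Composition lower bound}\label{sec:lb}

In this section we prove Theorem~\ref{thm:main}(b). Throughout the paper $\log$ has base $2$, and $\ln\ln P$ is read as $1$ when $P<16$. An algorithm that is cut off after $q$ queries can be made unitary by deferring its measurements. Its amplitudes are then polynomials of degree at most $q$ in the input bits, and its output probabilities have degree at most $2q$ \cite{BBC01}.

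Let $\ell_e$ be the Legendre polynomial of degree $e$, shifted to $[0,1]$ and normalized by $\ell_e(0)=1$. These polynomials are orthogonal on $[0,1]$ and bounded there by $1$, and $\int_0^1\ell_e^2=1/(2e+1)$. They also satisfy $|\ell_e(4)|\le(7+\sqrt{48})^e\le14^e$ \cite{Sze75}.

\subsection{The chain}

Let $n=2k+1$. The input has $k$ blocks, and block $j$ consists of $n$ groups of $2^j$ bits. We call the parity of a group a \emph{vote}. A block \emph{passes} if most of its votes are $1$. Let $f_i(x)$ be the least $j\le i$ such that block $j$ passes, or $0$ if there is none.

Given a nonzero value, $A_i$ outputs it without making a query. Given $0$, it decides whether block $i$ passes, as follows. In round $s=1,\ldots,n$ it samples $100s$ votes independently, and it stops with the sample majority if the fraction of ones lies outside $[0.4,0.6]$. If no round stops, it reads all the votes.

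By Hoeffding's inequality, round $s$ gives a wrong answer with probability at most $e^{-2s}$. The error is thus below $1/3$ on every input. If the true fraction of ones lies outside $(0.3,0.7)$, then round $s$ fails to stop with probability at most $e^{-2s}$, so $O(1)$ votes are read in expectation. At most $O(n^2)$ votes are ever read, so $T(x)=2^{O(k)}$ for all $x$.

Let $G_j$ be the set of inputs in which all votes of block $j$ are $1$, and each earlier block has at most $0.3n$ votes equal to $1$. For $x\in G_j$ we have
\[
f_k(x)=j\qquad\text{and}\qquad T(x)=O(2^j).
\]

\subsection{Analysis}

Let $A$ compute $f_k$ with bounded error, and let $h=\max_j\max_{x\in G_j}q_A(x)/2^j$. It suffices to show that $h=\Omega(\log k)$. Let $\alpha_j(x)$ be the probability that $A$ outputs $j$ within $3h2^j$ queries. By Markov's inequality, $\alpha_j\ge1/3$ on $G_j$. Also $\sum_j\alpha_j(x)\le1$ for every $x$.

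A block has \emph{bias} $p$ if its votes are independently $1$ with probability $p$ and each group is uniformly random given its vote. Let $\mu$ be the distribution in which the blocks are independent and each has a bias drawn uniformly from $[0,1/4]$. Let $a_j(p)$ be the mean of $\alpha_j$ when block $j$ has bias $p$ and the other blocks are distributed as in $\mu$. Then $\bar a_j=4\int_0^{1/4}a_j(p)\,dp$ is the mean of $\alpha_j$ under $\mu$, so
\begin{equation}\label{eq:sum}
\sum_{j=1}^k\bar a_j\le1.
\end{equation}
When $p=1$, the input lies in $G_j$ with probability at least $1-ke^{-n/200}\ge3/4$. Hence $a_j(1)\ge1/4$.

Write $\alpha_j$ as a multilinear polynomial of degree at most $6h2^j$ in $\pm1$ variables. A monomial has mean zero unless its variables in block $j$ form a union of whole groups. Each such group contributes a factor $1-2p$. So $a_j$ is a polynomial of degree $d\le6h$.

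Expand $a_j(p)=\sum_{e\le d}\beta_e\ell_e(4p)$. Since $a_j\ge0$ on $[0,1/4]$, orthogonality gives $|\beta_e|\le(2e+1)\bar a_j$. Therefore
\[
\tfrac14\le a_j(1)\le(d+1)^2\,14^d\,\bar a_j\le56^{6h}\,\bar a_j .
\]
Summing over $j$ and using \eqref{eq:sum} gives $k/4\le56^{6h}$, which proves Theorem~\ref{thm:main}(b).

\section{Composition theorem for expected query complexity}\label{sec:ub}

We now prove Theorem~\ref{thm:main}(a). A \emph{solution} for a matrix $M$ indexed by $D$ is a family of vectors $u_{xj},v_{xj}$ with
\[
\sum_{j:\,x_j\ne y_j}\ip{u_{xj}}{v_{yj}}=M_{xy}\qquad\text{for all }x,y\in D.
\]
Its \emph{cost} at $x$ is $\max\{\sum_j\|u_{xj}\|^2,\sum_j\|v_{xj}\|^2\}$. A solution for a function $g$ is a solution for the matrix that is $1$ where $g(x)\ne g(y)$ and $0$ elsewhere. We use two known results.

\begin{fact}[\cite{LMR11}]\label{fact:lmr}
If $g$ has a solution of cost at most $B$ everywhere, then $g$ has a bounded-error quantum algorithm that always makes $O(B)$ queries.
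\end{fact}

\begin{fact}[{\cite[Theorems 4 and 5]{Kot14}}]\label{fact:kot}
Let $f_0,\ldots,f_k$ be the functions of a chain. Suppose that for each $i$ and each value $e$ of $f_{i-1}$, the restriction of $f_i$ to $f_{i-1}^{-1}(e)$ has a solution of cost $c_i(x)$. Then $f_k$ has a solution of cost at most $\sum_ic_i(x)$.
\end{fact}

\subsection{Composition with a known budget}

The first step converts algorithms into solutions. It combines standard arguments from \cite{LMR11,BY23}, and plays the role of the purifiers of \cite{BJY24}. We include a proof because we need the vectors later.

\begin{lemma}\label{lem:sol}
If $A$ computes $g$ with bounded error, then $g$ has a solution of cost $O(q_A(x))$.
\end{lemma}

\begin{proof}
Reduce the error to $1/64$ by repetition, and read the whole input if $N$ queries have been made without halting. The new algorithm makes at most $2N$ queries, and $q(x)=O(q_A(x))$ in expectation. Defer its measurements, letting branches that have halted keep the target qubit of the oracle in the state $|+\rangle$. Let $\psi_x^t$ be the state before query $t$, let $\psi_x$ be the final state, and let $\Psi_{xy}=\ip{\psi_x}{\psi_y}$.

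Let $\Pi_j$ project onto query index $j$ and target $|-\rangle$. The oracles satisfy $I-O_xO_y=2\sum_{j:x_j\ne y_j}\Pi_j$. Summing the change in the inner product over all queries shows that $u_{xj}=v_{xj}=\sqrt2\bigoplus_t\Pi_j\psi_x^t$ is a solution for the matrix with entries $1-\Psi_{xy}$. Its cost is at most $2q(x)$.

Let $\gamma_2(K)$ be the least $\lambda$ such that the entries $K_{xy}$ are inner products between two families of vectors of squared norm at most $\lambda$. This is a norm, and it is submultiplicative under the entrywise product $\circ$. The matrix $\Delta$ that indicates $g(x)\neq g(y)$ has $\gamma_2(\Delta)\le2$.

Write $\psi_x=a_x+b_x$, where $a_x$ is the component with output $g(x)$, so that $\|b_x\|\le1/8$. If $g(x)\ne g(y)$, then $\Psi_{xy}=\ip{a_x}{b_y}+\ip{b_x}{\psi_y}$. Hence $H=\Delta\circ\Psi$ has $\gamma_2(H)\le1/2$. The matrix $K=\Delta+\sum_{s\ge1}H^{\circ s}$ then has $\gamma_2(K)\le3$, and $K_{xy}(1-\Psi_{xy})=\Delta_{xy}$. Tensoring our vectors with those for $K$ gives a solution for $g$ of cost at most $6q(x)$.
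\end{proof}

By Lemma~\ref{lem:sol} and Fact~\ref{fact:kot}, $f_k$ has a solution of cost $O(T(x))$. Restricting it to the inputs with $T(x)\le B$ and applying Fact~\ref{fact:lmr} gives the weak form of composition.

\begin{lemma}\label{lem:find}
For every $B\ge4$ there is an algorithm that always makes $O(B)$ queries and outputs a value in the range of $f_k$. If $T(x)\le B$, the output is $f_k(x)$ with probability at least $0.95$.
\end{lemma}

\subsection{Checking a claimed output}

When $T(x)>B$, this algorithm may give a wrong answer without warning. The next lemma detects that. Note that the inputs to be rejected may have any ideal cost.

\begin{lemma}\label{lem:check}
Let $B\ge4$ and let $e$ be a value of $f_k$. There is a bounded-error algorithm that always makes $O(B)$ queries and distinguishes
\[
X=\{x\in D: f_k(x)=e,\ T(x)\le B\}\qquad\text{from}\qquad Y=\{y\in D: f_k(y)\ne e\}.
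\]
\end{lemma}

\begin{proof}
The value $e$ determines values $e_0,\ldots,e_k$ of $f_0,\ldots,f_k$. The sets $Y_i=\{y: f_{i-1}(y)=e_{i-1},\ f_i(y)\ne e_i\}$ partition $Y$.

Run $A_i$ on the value $e_{i-1}$, with its error reduced to $1/6$. Cut it off after a large constant times $B$ queries, and accept if it has output $e_i$. By Markov's inequality this distinguishes $X$ from $Y_i$ with bounded error. It makes $O(q_i(x))$ expected queries on $x\in X$ and $O(B)$ queries on $Y_i$. Let $u^i_{xj},v^i_{yj}$ be the solution on $X\cup Y_i$ given by Lemma~\ref{lem:sol}.

For $x\in X$ let $w_{xj}=\bigoplus_iu^i_{xj}$. For $y\in Y_i$ let $w_{yj}$ be $v^i_{yj}$ in the $i$th summand and zero in the others. Then $\sum_{j:x_j\ne y_j}\ip{w_{xj}}{w_{yj}}=1$ for all $x\in X$ and $y\in Y$. The squared norms sum to $O(\sum_iq_i(x))=O(B)$ on $X$. They also sum to $O(B)$ on $Y$, where only one summand is used.

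Finally, set $u_{xj}=w_{xj}\oplus0$ and $v_{xj}=0\oplus w_{xj}$ on $X$, and set $u_{yj}=0\oplus w_{yj}$ and $v_{yj}=w_{yj}\oplus0$ on $Y$. This is a solution of cost $O(B)$ for the function separating $X$ from $Y$, so Fact~\ref{fact:lmr} applies.
\end{proof}

\subsection{Final algorithm}

For the $\log k$ bound, majority voting alone is not quite enough, since a rare error can lead to a very expensive computation. We protect the expectation by interleaving independent attempts.

\begin{lemma}\label{lem:inter}
Let $t(x)\ge1$. Suppose that for each $s\ge1$ an algorithm $R_s$ outputs a wrong value of $g(x)$ with probability at most $2^{-s}/10$, and halts within $s\,t(x)$ queries with probability at least $1/2$. Then $g$ can be computed with error $1/10$ using $O(t(x))$ expected queries.
\end{lemma}

\begin{proof}
Run the algorithms independently on a common clock, starting $R_s$ at time $s^2$ and letting it make its $a$th query at time $as^2$. Return the first output. The error is at most $\sum_s2^{-s}/10$. By time $\tau$ at most $\sum_s\tau/s^2\le2\tau$ queries have been made. The clock passes $s^3t(x)$ only if $R_1,\ldots,R_s$ all miss their deadlines, which has probability at most $2^{-s}$. The expected time is thus $O(t(x))$.
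\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The first algorithm works in stages $j=2,3,\ldots$. In stage $j$ it obtains a candidate $e$ from Lemma~\ref{lem:find} with $B=2^j$. It then applies Lemma~\ref{lem:check} with the error reduced to $1/(20j^2)$, and outputs $e$ if the test accepts.

A wrong candidate is ever accepted with probability at most $\sum_{j\ge2}1/(20j^2)<1/20$. Stage $j$ makes $O(2^j\log j)$ queries, and once $2^j\ge T(x)$ each stage halts with probability at least $0.9$. The expected number of queries is therefore $O(T(x)\log\log T(x))$.

For the second algorithm, let $R_s$ run the chain using the most frequent of $O(s\log k)$ outputs at each step. A step that is given the correct value then errs with probability at most $2^{-s}/(10k)$. Except with probability $2^{-s}/10$, $R_s$ is correct and coincides with a run in which every step is given the correct value. Such a run makes $O(sT(x)\log k)$ expected queries. By Markov's inequality, Lemma~\ref{lem:inter} applies with $t(x)=O(T(x)\log k)$.

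To obtain the smaller of the two bounds, alternate the queries of the two algorithms and return the first output. The error is at most $1/20+1/10$.
\end{proof}

\section{Oracle identification}\label{sec:oip}

A candidate $y\in\C$ equals $x$ exactly when the two strings agree on the $P(y)$ positions along the path of $y$. Checking a candidate is thus a search problem, and we begin by finding its precise cost.

\subsection{Search with small error}

For $0\le d<n$, define
\[
\kappa_n(d)=\prod_{i=0}^d\frac{n+1+i}{n-i}-1 .
\]
The $i$th factor is $\frac{1+u}{1-u}$ with $u=\frac{2i+1}{2n+1}$, and its natural logarithm lies between $2u$ and $2u/(1-u^2)$. Hence
\begin{equation}\label{eq:kappa}
\frac{(d+1)^2}{n+1}\le\ln(1+\kappa_n(d))\le\frac{(d+1)^2/n}{1-(d+1)^2/n^2},
\end{equation}
where the upper bound assumes $d+1<n$. We prove the following in Appendix~\ref{app:search}.

\begin{lemma}\label{lem:search}
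Consider algorithms that query a string $z\in\{0,1\}^n$.

\noindent\emph{(a)} For $d<n$, there is a $d$-query algorithm that accepts $0^n$ with certainty and every other string with probability at most $1/\kappa_n(d)$.

\noindent\emph{(b)} Suppose an algorithm makes at most $q$ queries, and $d=q+\lceil\sqrt n\rceil-1<n$. If $a(t)$ is its mean acceptance probability on strings of Hamming weight $t$, then
\[
a(0)\le\kappa_n(d)\sum_{t=1}^n\frac{a(t)}{t^2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:or}]
Let $L=\ln(1/\epsilon)$. By Lemma~\ref{lem:search}(a) and \eqref{eq:kappa}, for any $L\ge1$ we can accept $0^n$ with certainty, and every other string with probability at most $e^{-L}$, using at most
\begin{equation}\label{eq:test}
\sqrt{(n+1)(L+1)}
\end{equation}
queries. (If this is at least $n$, read the string.) Thus an optimal algorithm makes $q=o(n)$ queries. Lemma~\ref{lem:search}(b) gives $1-\epsilon\le2\epsilon\,\kappa_n(d)$, so $\ln(1+\kappa_n(d))\ge L-1$. By \eqref{eq:kappa}, $q+\lceil\sqrt n\rceil\ge(1-o(1))\sqrt{nL}$, and the claim follows since $L\to\infty$.
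\end{proof}

\subsection{The algorithm}

We now prove Theorem~\ref{thm:oip}(a). We may assume $|\C|\ge2$, so that $1\le\sqrt{P(x)}\le c(x)\le P(x)$.

Let $\C_j=\{y\in\C:c(y)\le2^j\}$. The identity function on $\C$ has a solution of cost $O(c(x))$ \cite[Section 3.3]{Kot14}. So if $\C_j$ is nonempty, Fact~\ref{fact:lmr} gives an algorithm $F_j$ that makes $O(2^j)$ queries and identifies each $x\in\C_j$ with probability at least $0.9$. We may assume that its output always lies in $\C_j$.

In stage $j=1,2,\ldots$, which is skipped if $\C_j$ is empty, we run $F_j$ to get a candidate $y$. Applying the strongest test to every candidate would spoil the constant, so we try weaker tests first. Define
\[
L_0=\ln\bigl(4j\ln^2(j+1)/\delta\bigr),\qquad L_{a+1}=\ln L_a,
\]
stopping at the first index $s$ with $L_s\le e$. Then $L_a\ge1$ for all $a\le s$, and $L_a\ge2L_{a+1}$ for $a<s$. Apply the test \eqref{eq:test} to the bits of $x\oplus y$ on the path of $y$, with $L=L_s,L_{s-1},\ldots,L_0$ in this order. At the first rejection, go to the next stage. If all the tests accept, output $y$.

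A correct candidate is always accepted. The probability of ever accepting a wrong one is at most $\frac\delta4\sum_{j\ge1}\frac1{j\ln^2(j+1)}\le\delta$.

For $a<s$, a wrong candidate reaches test $L_a$ with probability at most $e^{-L_{a+1}}=1/L_a$. Its expected cost is thus
\[
O\bigl(\sqrt{P(y)}\bigr)\Bigl(1+\sum_{a<s}L_a^{-1/2}\Bigr)=O\bigl(\sqrt{P(y)}\bigr)=O(2^j).
\]
Let $j^*=\max\{1,\lceil\log c(x)\rceil\}$, and let $J$ be the stage in which the algorithm halts. Then $\Pr[J\ge j^*+g]\le10^{-g}$ for every integer $g\ge0$. So the algorithms $F_j$ and the wrong candidates together cost $O(2^{j^*})=O(c(x))$ in expectation.

The correct candidate is tested at most once, in stage $J$. This costs at most
\[
\sqrt{P(x)+1}\,\sum_{a\le s}\sqrt{L_a+1}\le\sqrt{P(x)+1}\;h(J),\qquad h(j)=\sqrt{\ln j}+K\sqrt{\ln\ln(j+15)},
\]
where $K$ depends only on $\delta$. The function $h$ is increasing and concave on $[1,\infty)$, and $\E J\le j^*+1\le\log P(x)+2$. By Jensen's inequality, $\E\,h(J)\le(1+o(1))\sqrt{\ln\ln P(x)}$. This proves Theorem~\ref{thm:oip}(a).

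\subsection{The lower bound}

We now prove Theorem~\ref{thm:oip}(b). Let $m$ be large in terms of $\eta$. Asymptotic notation in this subsection refers to $m\to\infty$.

A string consists of $m$ \emph{blocks} and $m$ \emph{tags}. Block $j$ has $n_j=m^{10j}$ bits, and $U_j$ is the set of its values of Hamming weight between $1$ and $m$. Tag $j$ has $b_j$ bits, where
\[
M_{m+1}=1,\qquad b_j=\lfloor\log M_{j+1}\rfloor,\qquad M_j=|U_j|\,M_{j+1}+2^{b_j}.
\]
For $1\le j\le m+1$, a string has \emph{type} $j$ if block $i$ lies in $U_i$ for all $i<j$, the remaining blocks are zero, and all tags other than tag $j$ are zero. Let $\C$ be the set of strings that have a type. Thus $M_j$ counts the strings in $\C$ with given nonzero values of the first $j-1$ blocks.

The tags make a zero block about as common as any particular nonzero block. This forces the decision tree to finish each block before starting the next, as we show in Appendix~\ref{app:tree}.

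\begin{lemma}\label{lem:tree}
However ties are broken in the tree, every $x\in\C$ of type $j\le m$ satisfies $n_j\le P(x)\le(1+o(1))n_j$ and $c(x)\le(1+o(1))\sqrt{P(x)}$.
\end{lemma}

Choose $z_i\in U_i$ independently for $i=1,\ldots,m$, by picking a weight $t\in\{1,\ldots,m\}$ with probability proportional to $1/t^2$ and then a uniformly random string of that weight. Let $x^{(j)}$ be the string with blocks $z_1,\ldots,z_{j-1},0,\ldots,0$ and zero tags. It has type $j$.

Fix any algorithm and let $q_j=\lfloor(1-\eta/2)\sqrt{n_j\ln m}\rfloor$. Let $\alpha_j(x)$ be the probability that the algorithm outputs a string of type $j$ within $q_j$ queries. This is defined for all strings $x$, including those outside $\C$. These events are disjoint, so some $j\le m$ satisfies
\[
\E\,\alpha_j(x^{(m+1)})\le1/m.
\]

First we remove the blocks after $j$, which is unnecessary if $j=m$. Fix $z_1,\ldots,z_j$, and let $\Lambda$ be the random set of positions where $x^{(j+1)}$ and $x^{(m+1)}$ differ. Each position lies in $\Lambda$ with probability at most $m/n_{j+1}$. Cut the algorithm off after $q_j$ queries and make it unitary. Let $\psi$ and $\psi'$ be its final states on the two inputs. The hybrid argument \cite{BBBV97} gives $\|\psi-\psi'\|\le2\sum_t\|\Pi_\Lambda\psi^t\|$, where $\Pi_\Lambda$ projects onto query indices in $\Lambda$ and $\psi^t$ is the state before query $t$ on $x^{(j+1)}$. The states $\psi^t$ do not depend on $\Lambda$, so by the Cauchy--Schwarz inequality,
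\[
\E\|\psi-\psi'\|^2\le4q_j^2\,m/n_{j+1}\le1/m .
\]
Since $\alpha_j(x^{(j+1)})\le2\alpha_j(x^{(m+1)})+2\|\psi-\psi'\|^2$, we obtain $\E\,\alpha_j(x^{(j+1)})\le4/m$.

Next we remove block $j$. Fix $z_1,\ldots,z_{j-1}$ and apply Lemma~\ref{lem:search}(b) to block $j$, with the later blocks and all tags set to zero. We have $\sum_{t\le m}t^{-2}<2$ and $\sum_{t>m}t^{-2}<1/m$. Averaging over $z_1,\ldots,z_{j-1}$ gives
\[
\E\,\alpha_j(x^{(j)})\le\kappa\,\bigl(2\,\E\,\alpha_j(x^{(j+1)})+1/m\bigr)\le9\kappa/m,
\]
where $\kappa=\kappa_{n_j}(q_j+\lceil\sqrt{n_j}\rceil-1)$. By \eqref{eq:kappa}, $\kappa\le m^{(1-\eta/2)^2+o(1)}$. So for large $m$ there is an $x\in\C$ of type $j$ with $\alpha_j(x)\le\eta$.

By Lemma~\ref{lem:tree}, this $x$ satisfies $P(x)\ge1/\eta$ and $c(x)\le(1+\eta)\sqrt{P(x)}$. Moreover, $P(x)\le(1+o(1))n_j$ and $\ln\ln P(x)\le(1+o(1))\ln m$, so $(1-\eta)\sqrt{P(x)\ln\ln P(x)}\le q_j$. This proves Theorem~\ref{thm:oip}(b).

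\section{Other applications}\label{sec:other}

\subsection{Nonadaptive composition}

Our lower bounds rely on the output of one algorithm affecting the cost of the next. Without this dependence there is no overhead.

\begin{proposition}
Let $A_1,\ldots,A_k$ compute functions $g_1,\ldots,g_k$ on $D$ with bounded error, given only the oracle. Then $(g_1,\ldots,g_k)$ can be computed with bounded error using $O(1+\sum_iq_{A_i}(x))$ expected queries on every $x$.
\end{proposition}

\begin{proof}
Discard the constant functions and reduce each error to $0.01$. Let $t_i(x)$ be the least $t$ such that $A_i$ halts within $t$ queries with probability at least $0.9$. Since $g_i$ is not constant, $t_i(x)\ge1$.

Let $R_s$ run a large constant times $s$ copies of $A_i$ in lockstep, until more than half have halted with the same output. By Hoeffding's inequality and Lemma~\ref{lem:inter}, $g_i$ can be computed with $O(t_i(x))$ expected queries. The resulting algorithms form a chain of ideal cost $O(1+\sum_it_i(x))$.

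It remains to find a budget. Run each original $A_i$ fifty times, and let $Z$ be the total number of queries. Call $i$ \emph{short} if all fifty runs make fewer than $t_i(x)$ queries. This has probability at most $0.9^{50}<0.01$. By Markov's inequality, with probability at least $0.98$ the short indices account for at most half of $\sum_it_i(x)$, and then $Z\ge\frac12\sum_it_i(x)$. Now apply Lemma~\ref{lem:find} to the new chain, with $B$ a large constant times $1+Z$. The expected cost is $O(1+\E Z)$, as required.
\end{proof}

\subsection{Boolean matrix multiplication}

The composition theorem of \cite{Kot14} also gives an $O(n\sqrt l)$-query algorithm for multiplying $n\times n$ Boolean matrices, given a bound $l\ge1$ on the number of ones in the product. Here checking is much cheaper than finding, and so the bound need not be given.

\begin{proposition}
The Boolean product of two $n\times n$ matrices can be computed with bounded error using $O(n\sqrt{l+1})$ expected queries, where $l$ is the unknown number of ones in the product.
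\end{proposition}

\begin{proof}
In stage $j\ge1$, if $2^j>n$, read both matrices. Otherwise use $O(n2^j)$ queries to obtain a candidate with at most $4^j$ ones, which is correct with probability at least $0.95$ if $l\le4^j$.

Nested search checks that each $1$ of the candidate has a witness, using $O(2^j\sqrt n)$ queries. Whether a given inner index witnesses some $0$ of the candidate is an instance of bipartite graph collision with at most $4^j$ nonedges. This takes $O(\sqrt n+2^j)$ queries \cite{JKM12,Kot14}. Searching over the inner index multiplies the cost by $O(\sqrt n)$ \cite{LMR11}. Thus the candidate can be checked on every input with $O(n+2^j\sqrt n)$ queries.

Reducing the error of the check to $1/(20j^2)$ costs a factor $O(\log(j+1))$, and the result is still $O(n2^j)$ because $2^j\le n$. Summing over the stages as in the proof of Theorem~\ref{thm:main}(a) gives the claim.
\end{proof}

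\section{Discussion and open questions}\label{sec:open}

The filtered $\gamma_2$-norm SDP both characterizes worst-case query complexity and composes without loss. Theorem~\ref{thm:main}(b) shows that no framework can do both for expected query complexity on individual inputs. If every bounded-error algorithm yields a cost function of the same order, and cost functions add along chains, then some cost functions are not achieved by any algorithm up to a universal constant.

Our proof of Theorem~\ref{thm:oip}(a) has a lower-order term $O(\sqrt{P\ln\ln\ln P})$, which comes from the preliminary tests. We do not know whether it is necessary. It would also be interesting to characterize the best overhead for an individual chain. Finally, our algorithms rely on general SDP solutions, and we make no claim about their time complexity.

\appendix

\section{Proof of Lemma~\ref{lem:search}}\label{app:search}

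Both parts use the classical discrete Chebyshev polynomials \cite{Sze75}, whose properties we derive for completeness. A related lower bound on the small-error approximate degree of \textsc{and} follows from the dual polynomial of Bogdanov et al.\ \cite{BMTW19}. Our application needs the average-case form in part (b) and a matching algorithm.

\begin{lemma}\label{lem:poly}
Let $d<n$. Every real polynomial $R$ of degree at most $d$ satisfies $R(0)^2\le\kappa_n(d)\sum_{t=1}^nR(t)^2$. Equality holds for a polynomial with $R(0)=1$ and $|R|\le1$ on the real interval $[0,n]$.
\end{lemma}

\begin{proof}
For $0<t\le n$, let $Y_t$ have the beta distribution with parameters $(t,n+1-t)$, and let $\phi_e(t)=\E\,\ell_e(Y_t)$. Since
\[
\E\,Y_t^a=\frac{t(t+1)\cdots(t+a-1)}{(n+1)\cdots(n+a)},
\]
$\phi_e$ is a polynomial of degree $e$ with $\phi_e(0)=1$. It is bounded by $1$ on $[0,n]$, because $\ell_e$ is bounded by $1$ on $[0,1]$.

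For integer $t$, the density of $Y_t$ is $n\binom{n-1}{t-1}p^{t-1}(1-p)^{n-t}$. Hence for any polynomial $g$,
\[
\sum_{t=1}^n\phi_e(t)g(t)=n\int_0^1\ell_e(p)\,\tilde g(p)\,dp,\qquad\tilde g(p)=\E\,g\bigl(1+\mathrm{Bin}(n-1,p)\bigr).
\]
If $g$ has degree $a<n$, then so does $\tilde g$, and the leading coefficient is multiplied by $(n-1)\cdots(n-a)$. It follows that $\phi_0,\ldots,\phi_d$ are orthogonal on $\{1,\ldots,n\}$, and that $\sum_t\phi_e(t)^2=1/\omega_e$, where
\[
\omega_e=\frac{2e+1}{n}\prod_{i=1}^e\frac{n+i}{n-i}=\kappa_n(e)-\kappa_n(e-1),\qquad\kappa_n(-1)=0 .
\]
For $R=\sum_{e\le d}r_e\phi_e$, the Cauchy--Schwarz inequality gives
\[
R(0)^2=\Bigl(\sum_er_e\Bigr)^2\le\Bigl(\sum_e\omega_e\Bigr)\Bigl(\sum_e\frac{r_e^2}{\omega_e}\Bigr)=\kappa_n(d)\sum_{t=1}^nR(t)^2 .
\]
Equality holds for $r_e=\omega_e/\kappa_n(d)$. This $R$ is a convex combination of the $\phi_e$, so it has the stated properties.
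\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}(a)]
Let $R$ be the extremal polynomial of Lemma~\ref{lem:poly}. It suffices to accept $z$ with probability $R(|z|)^2$. We use the factorization method of quantum signal processing \cite{Haa19,MW24}, in a form that spends one query per degree.

Let $F(\zeta)=R\bigl(n(2-\zeta-\zeta^{-1})/4\bigr)$, which lies in $[-1,1]$ on the unit circle. By the Fej\'er--Riesz theorem there is a Laurent polynomial $G$, with real coefficients and exponents in $[-d,d]$, such that $F^2+|G|^2=1$ on the circle. Then
\[
v(\zeta)=\bigl(F(\zeta),\ G(\zeta)/\sqrt2,\ G(\zeta^{-1})/\sqrt2\bigr)=\sum_{i=-d}^dv_i\zeta^i
\]
is a unit vector on the circle. Its coefficients are real and satisfy $v_{-i}=Xv_i$, where $X$ swaps the last two coordinates.

Suppose $d\ge1$. The coefficients of $\zeta^{2d}$ and $\zeta^{2d-1}$ in $\|v(\zeta)\|^2$ vanish, so $\ip{v_{-d}}{v_d}=0$ and $\ip{v_{-d}}{v_{d-1}}+\ip{v_{1-d}}{v_d}=0$. The last two terms are equal by the symmetry, so both are zero. Let $\Pi_\pm$ project onto the span of $v_{\pm d}$, let $\Pi_0=I-\Pi_+-\Pi_-$, and let
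\[
E_d(\zeta)=\zeta\,\Pi_++\zeta^{-1}\Pi_-+\Pi_0 .
\]
The coefficient of $\zeta^i$ in $E_d(\zeta)^{-1}v(\zeta)$ is $\Pi_+v_{i+1}+\Pi_-v_{i-1}+\Pi_0v_i$, which vanishes for $|i|\ge d$. The new vector is again a unit vector on the circle with real coefficients, and it has the same symmetry because $X\Pi_+X=\Pi_-$. By induction, $v(\zeta)=E_d(\zeta)\cdots E_1(\zeta)w$ for a constant unit vector $w$.

Let $u$ be the uniform superposition over the $n$ positions, let $Z=2|u\rangle\langle u|-I$, and let $O$ be the phase oracle for $z$. The vector $u$ is a combination of eigenvectors of the Grover iterate $W=ZO$ with eigenvalues $e^{\pm2\mathrm i\theta}$, where $\sin^2\theta=|z|/n$. Hence $F(W)u=R(|z|)u$.

The unitary $E_i(W)=\Pi_+\otimes W+\Pi_-\otimes W^{-1}+\Pi_0\otimes I$ costs one query. We apply $Z$ controlled on $\Pi_-$, then $O$ controlled on $\Pi_++\Pi_-$, and then $Z$ controlled on $\Pi_+$. The controlled phase query is one ordinary query with its target in $|-\rangle$ or $|+\rangle$. Apply $E_1(W),\ldots,E_d(W)$ to $w\otimes u$ and measure the first register. The first outcome has probability $\|F(W)u\|^2=R(|z|)^2$.
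\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}(b)]
Assume $a(0)>0$, and let $\xi(z)$ be the accepting component of the final state. The function $\mathrm{Re}\,\ip{\xi(0^n)}{\xi(z)}/\|\xi(0^n)\|$ is a real polynomial of degree at most $q$. By symmetrization \cite{BBC01}, its mean over strings of weight $t$ is a polynomial $R_0(t)$ of degree at most $q$. We have $R_0(0)^2=a(0)$, and $R_0(t)^2\le a(t)$ by the Cauchy--Schwarz inequality.

Let $s=\lceil\sqrt n\rceil$ and write $t=n\sin^2\theta$. The Fej\'er kernel $S(t)=\bigl(\sin(s\theta)/(s\sin\theta)\bigr)^2$ is a polynomial in $t$ of degree $s-1$. It satisfies $S(0)=1$ and $0\le S(t)\le n/(s^2t)\le1/t$ for $1\le t\le n$. Applying Lemma~\ref{lem:poly} to $R_0S$ gives the claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

Consider a node of the tree at which only blocks $1,\ldots,i$ have been queried. Suppose that the answers determine nonzero values for the blocks before $i$, but do not determine block $i$. We claim that the next query is in block $i$, and that its guess is $0$ if at least $4m$ positions of block $i$ are unqueried.

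Let $S$ be the set of consistent strings, and let $V$ be the set of values they take on block $i$. Then $V$ consists of all strings of weight at most $m$ that agree with the answers in this block. Write $M=M_{i+1}$. A nonzero element of $V$ extends to $M$ strings in $S$, and the zero string, if present, extends to $2^{b_i}\in(M/2,M]$. In particular, $|S|\le|V|M$.

Fix an unqueried position of block $i$, and split $V$ into $V_0$ and $V_1$ according to its value. Changing this bit from $1$ to $0$ shows that $|V_0|\ge|V_1|$. The unqueried positions are symmetric and $|V|\ge2$, so $|V_1|\ge1$ and $|V|\le1+n_i|V_1|\le2n_i|V_1|$. Both parts into which this position splits $S$ therefore have size strictly greater than
\[
\frac{|V_1|M}{2}\ge\max\Bigl\{\frac M2,\ \frac{|S|}{4n_i}\Bigr\}.
\]
Every position outside block $i$ gives a less even split:
\begin{itemize}
\item Earlier blocks and tags are constant on $S$.
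\item A position of tag $i$ is $1$ in at most $2^{b_i}/2\le M/2$ strings.
\item A position of block $l>i$ is $1$ in at most $m|S|/n_l\le|S|/(4n_i)$ strings, by symmetry within that block.
\item A position of tag $l>i$ is $1$ only in strings of type $l$. For each choice of nonzero blocks before $l$, there are $2^{b_l}$ strings of type $l$ and $|U_l|M_{l+1}\ge n_l2^{b_l}$ strings of larger type. So the position is $1$ in at most $|S|/n_l\le|S|/(4n_i)$ strings.
\end{itemize}
Hence the next query is in block $i$. If at least $4m$ positions of the block are unqueried, then $|V_1|\le|V|/4$ by symmetry. At most $|V|M/4$ strings then have a $1$ at the queried position, while at least $3|V|M/8$ have a $0$. So the guess is $0$, which proves the claim.

Now let $x$ have type $j\le m$. By the claim, its path visits blocks $1,\ldots,j$ in order and makes at most $5m$ wrong guesses in each. Block $j$ is zero, so it is determined only when all $n_j$ of its positions have been queried. The path then queries the $b_j$ bits of tag $j$ and ends. Since $M_i\le(n_i+1)^mM_{i+1}$, we have $b_j=O(m^3\log m)\le m^4$ for large $m$. Thus
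\[
n_j\le P(x)\le n_j+\sum_{i<j}n_i+m^4=(1+o(1))n_j .
\]

The first $n_j-4m$ guesses in block $j$ are correct, so they lie in a single piece of the path. That piece contributes at most $\sqrt{P(x)}$ to $c(x)$. There are at most $5m^2+m^4\le2m^4$ other pieces, and their total length is at most $\sum_{i<j}n_i+4m+m^4\le3n_j/m^6$. By the Cauchy--Schwarz inequality they contribute at most $\sqrt{6n_j}/m$. Hence $c(x)\le(1+o(1))\sqrt{P(x)}$. \qed

\end{document}
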